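# Multichannel Deconvolution with Long Range Dependence: Minimax $L^p$-rates are set by the best mixture of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is observed through finitely many convolution channels, each with its own fractional Brownian noise. The kernels may be regular-smooth, box-cars, or any convolutions of these. We construct an adaptive estimator whose $L^p$-risk ($1\le p<\infty$) over Besov balls is minimax up to logarithms for every choice of box-car widths. We compute the minimax exponent for almost all widths and show that no fixed widths give a better one. It is governed by an optimal convex combination of channels, which can be polynomially better than every single channel. For box-cars with different Hurst parameters, only the two weakest memories enter the exponent, and a third zone can appear between the dense and sparse ones. There we find the rate up to constants. For two or more channels, the results improve the box-car bound of Kulik, Sapatinas and Wishart by a power of $n$.

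## 1. Introduction

We wish to recover a real periodic function $f$ on $T=[0,1]$ from

$$dY_\ell(t)=f*g_\ell(t)\,dt+\sigma_\ell n^{-\alpha_\ell/2}\,dB_{H_\ell}(t),\qquad t\in T,\quad \ell=1,\dots,M. \tag{1}$$

The $B_{H_\ell}$ are independent fractional Brownian motions with $H_\ell=1-\alpha_\ell/2$ and $0<\alpha_\ell\le1$. The parameters $\alpha_\ell$, $\sigma_\ell>0$ and the real integrable kernels $g_\ell$ are known, and $M$ is fixed.

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We assume that the Fourier coefficients of the kernels satisfy $g_{0,\ell}=1$ and

$$|g_{m,\ell}|\asymp |m|^{-\nu_\ell}\prod_{i=1}^S\|mc_i\|^{k_{\ell i}},\qquad m\ne0, \tag{2}$$

with $\nu_\ell>0$, *widths* $c_1,\dots,c_S$ and *orders* $k_{\ell i}\ge0$ (here $0^0=1$). This covers the following scenarios.

1. *Regular-smooth* convolutions: $S=0$.
2. *Box-car* convolutions, $g_{m,\ell}=\sin(\pi mc_\ell)/(\pi mc_\ell)$: here $S=M$, $\nu_\ell=1$ and $k_{\ell i}=\mathbf 1\{\ell=i\}$.
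3. *Mixed* systems, in which each kernel is a convolution of kernels of the first two kinds. Examples are triangles, trapezoids and B-splines. Different channels may share widths.

Let $f$ range over a ball of $\mathcal B^s_{q,r}$, measure the risk by $(\mathbb E\|\hat f-f\|_p^p)^{1/p}$, and put $\gamma=(1/q-1/p)_+$. Kulik, Sapatinas and Wishart [15] gave upper bounds in the first two scenarios. In the first, their rate is that of one selected channel. In the second, for a badly approximable tuple of widths, their rate is $n^{-\varrho_0}$ up to logarithms, where

$$\varrho_0=\min\Big\{\frac{\alpha_*s}{2s+2+1/M+\alpha^*},\ \frac{\alpha_*(s-\gamma)}{2s-2/q+2+1/M+\alpha^*}\Big\}, \tag{3}$$

with $\alpha_*=\min_\ell\alpha_\ell$ and $\alpha^*=\max_\ell\alpha_\ell$. They gave no lower bounds.

We find the minimax exponent in all three scenarios. For a probability vector $\lambda=(\lambda_1,\dots,\lambda_M)$ write

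$$\alpha(\lambda)=\sum_\ell\lambda_\ell\alpha_\ell,\qquad \nu(\lambda)=\sum_\ell\lambda_\ell\nu_\ell,\qquad \eta(\lambda)=\Big(2\max_i\sum_\ell\lambda_\ell k_{\ell i}-1\Big)_+,$$

with $\eta=0$ if $S=0$. For $p\le q$ and almost all widths, the exponent is

$$\max_\lambda\ \frac{s\,\alpha(\lambda)}{2s+2\nu(\lambda)+\alpha(\lambda)+\eta(\lambda)}. \tag{4}$$

A mixture thus acts as one channel with averaged memory and averaged ill-posedness. The zeros of the kernels cost $\eta(\lambda)$, and mixing can reduce this cost. Theorem 2 gives the formula for all $p$, and it can have any number of elbows.

As an example, take two box-cars with $\alpha_1=1$, $\alpha_2=4/5$, and let $s=5/4$, $q=1$, $p=2$. Then (3) equals $3/20$. The minimax exponent is $13/64$, and it belongs to neither the dense nor the sparse zone.

### 1.1. Modification of the wavelet method

A Meyer wavelet coefficient involves all frequencies of a dyadic band, so a few badly observed frequencies can inflate the variance at every location. We split each band further according to the sizes of the numbers $\|mc_i\|$, and threshold each piece as a function of $t$. The splitting is bounded on every $L^q$, so it preserves the sparsity of $f$.

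### 1.2. Related works

For one box-car in white noise, Johnstone and Raimondo [12] showed that the degree of ill-posedness over Sobolev ellipsoids is $3/2$. Wavelet upper bounds were obtained in [11, 14]. De Canditiis and Pensky [8] obtained the upper bound $1+1/(2M)$ with $M$ channels. Pensky and Sapatinas [16, 17] reach or approach the value $1$ by letting $M$ grow with $n$.

Long memory in one channel was treated by Wang [22] and Wishart [23]. Minimax $L^2$ results for several channels are given in [5], whose box-car example has growing $M$, and, for regular-smooth kernels, in [2, 3, 4]. We know of no published improvement of (3) for fixed $M$. The effect of multiple Fourier zeros in density deconvolution on the line is studied in [1, 10].

Our channel weights are those of [15], which follow [8]. The idea of refining frequency bands near a zero of the transfer function appears in Kalifa and Mallat [13]. The Bohr set estimates of Lemma 2 are of a standard kind: see [20, §4.4] and, for counting through successive minima, Chow and Technau [6, 7]. The level-dependent thresholds in Section 6.6 are due to Delyon and Juditsky [9].

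### 1.3. Structure of the paper

Section 2 fixes notation and Section 3 defines the estimator. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs, apart from those of two lemmas on Bohr sets, which are in Appendix A.

## 2. Preliminaries

### 2.1. Besov spaces on the unit interval

Let $e_m(t)=e^{2\pi imt}$ and $f_m=\int_Tf\,\overline{e_m}$. Fix a smooth even function $\varphi$, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $j\ge0$ put $\varphi_j(m)=\varphi(2^{-j}m)-\varphi(2^{1-j}m)$ and $f^j=\sum_m\varphi_j(m)f_me_m$. The Besov ball is

$$\mathcal B=\Big\{f:\ |f_0|+\big\|(2^{js}\|f^j\|_q)_{j\ge0}\big\|_{\ell^r}\le A\Big\}.$$

This norm is equivalent to the wavelet norm used in [15]. Throughout,

$$1\le p<\infty,\qquad 1\le q\le\infty,\qquad 0<r\le\infty,\qquad s>\gamma,\qquad A>0.$$

Write

$$R_n(\tilde f)=\sup_{f\in\mathcal B}\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p},\qquad R_n=\inf_{\tilde f}R_n(\tilde f).$$

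We take $n$ large. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters. With $\theta=\min(1,q/p)$, define

$$\Psi(v,R,d)=\max_{1\le\omega\le d}\omega^{-1/p}\min(v,R\omega^{1/q})=\min\{v,\ v^{1-\theta}R^\theta,\ Rd^\gamma\}. \tag{5}$$

The function $\Psi$ is non-decreasing in each argument, and changes by a bounded factor when its arguments do.

### 2.2. Bohr sets

For real $N\ge1$ and $\delta\in(0,1]^S$, let

$$B(N,\delta)=\{m\in\mathbb Z:\ |m|\le N,\ \|mc_i\|\le\delta_i\text{ for all }i\}.$$

We use the same notation for other positive $N$ and $\delta_i$. With $\mu_\ell=2\nu_\ell+\alpha_\ell$, attach to the pair $(N,\delta)$ the numbers

$$D=|B(N,\delta)|,\qquad P=N\prod_i\delta_i,\qquad Q=\max_\ell\ n^{\alpha_\ell}N^{-\mu_\ell}\prod_i\delta_i^{2k_{\ell i}},\qquad v^2=\frac D{NQ}. \tag{6}$$

Call the pair *admissible* if $B(2N,\delta)$ meets $[N,2N]$.

We say that the widths are *generic* if

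$$\inf_{m\ge1}\ m^{1+\varepsilon}\prod_i\|mc_i\|>0\qquad\text{for every }\varepsilon>0. \tag{7}$$

Almost all widths are generic, by the Borel–Cantelli lemma. By Schmidt's theorem [19], so are all real algebraic $c_1,\dots,c_S$ such that $1,c_1,\dots,c_S$ are linearly independent over $\mathbb Q$.

## 3. Construction of the adaptive thresholding estimator

Let $y_{m,\ell}=\int_T\overline{e_m}\,dY_\ell$. For $m\neq0$ put

$$I(m)=\sum_\ell\sigma_\ell^{-2}n^{\alpha_\ell}|m|^{1-\alpha_\ell}|g_{m,\ell}|^2,\qquad \hat f_m=\frac1{I(m)}\sum_\ell\sigma_\ell^{-2}n^{\alpha_\ell}|m|^{1-\alpha_\ell}\,\overline{g_{m,\ell}}\,y_{m,\ell},$$

the latter when $I(m)>0$. Let $\hat f_0=y_{0,\ell}$ for a channel with $\alpha_\ell=\alpha^*$.

*Blocks.* Let $\bar l_j$ be the least integer $l\ge1$ such that $n2^{-2k_{\ell i}l}\le2^{-3j}$ for all positive orders $k_{\ell i}$. The functions

$$\chi_{j,l}(x)=\varphi(2^l\|x\|)-\varphi(2^{l+1}\|x\|)\mathbf 1\{l<\bar l_j\},\qquad1\le l\le\bar l_j,$$

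sum to one. A *block* is an index $\kappa=(j,l_1,\dots,l_S)$ for which

$$\chi_\kappa(m)=\varphi_j(m)\prod_i\chi_{j,l_i}(mc_i)$$

is not identically zero on $\mathbb Z$. There are $O((j+\log n)^S)$ blocks at level $j$. Put $\tau_\kappa^2=\sum_m\chi_\kappa(m)^2/I(m)\in(0,\infty]$, where the sum is over the support of $\chi_\kappa$.

*Resolution levels and thresholds.* Let

$$\Lambda_n=\{\kappa:\ j\le(\log n)^2,\ \tau_\kappa\le2^j\},\qquad t_\kappa=\zeta\tau_\kappa\sqrt{\log(n2^j)}.$$

Here $\zeta\ge C_0\sqrt{6p}$ is fixed, and $C_0$ is the constant in (13), which depends only on the $\alpha_\ell$.

*Estimator.* With $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$, define

$$\hat f^\kappa=\sum_m\chi_\kappa(m)\hat f_me_m,\qquad \hat f(t)=\hat f_0+\sum_{\kappa\in\Lambda_n}\mathrm{soft}\big(\hat f^\kappa(t),t_\kappa\big). \tag{8}$$

This estimator does not depend on $s,q,r$ or $A$.

## 4. Upper and lower bound results

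The first theorem needs no arithmetic assumption.

**Theorem 1.** *Assume (1) and (2), and let $\mathcal V_n$ be the supremum of $\Psi(v,N^{-s},D)$ over all admissible pairs. Then*

$$\mathcal V_n\lesssim R_n\le R_n(\hat f)\lesssim(\log n)^{S+3/2}\,\mathcal V_n.$$

*The constants depend on the widths only through the constants in (2).*

To state the main result, define for $u\ge0$

$$X_\lambda(u)=\frac{\alpha(\lambda)+(\eta(\lambda)+2/q)u}{2s+2\nu(\lambda)+\alpha(\lambda)+\eta(\lambda)},\qquad X(u)=\max\Big\{u,\ \max_\lambda X_\lambda(u)\Big\},$$

$$F(u)=sX(u)-\gamma u,\qquad\varrho=\min_{u\ge0}F(u). \tag{9}$$

The minimum exists because $F$ is Lipschitz and $F(u)\ge(s-\gamma)u$. If $p\le q$, it is attained at $u=0$ and equals (4).

**Theorem 2.** *Assume (1) and (2).*

*(i) For generic widths, $R_n=n^{-\varrho+o(1)}$ and $R_n(\hat f)=n^{-\varrho+o(1)}$.*

*(ii) For all fixed widths, $\limsup_{n\to\infty}n^\varrho R_n>0$.*

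Now consider kernels of a common type. Order the channels so that $\alpha_1\ge\dots\ge\alpha_M$, and put $\bar\alpha_i=(\alpha_1+\dots+\alpha_i)/i$.

**Corollary 1.** *Let $S=M$, $\nu_\ell=\nu\ge1$ and $k_{\ell i}=k\mathbf 1\{\ell=i\}$, where $k\geq1$ is an integer. Put $M'=\min(M,2k)$. Then $X(u)=\max\{u,X_1(u),\dots,X_{M'}(u)\}$, where*

$$X_i(u)=\frac{\bar\alpha_i+(2k/i-1+2/q)u}{2s+2\nu+\bar\alpha_i+2k/i-1}.$$

B-splines of order $k$ have $\nu=k$. For $M\geq2$ box-cars, so that $\nu=k=1$, write

$$\bar\alpha=\frac{\alpha_1+\alpha_2}2,\qquad b=\frac{\alpha_1-\alpha_2}2,\qquad\Delta=2s+2+\bar\alpha-\frac{2(1+b)}q,$$

and consider the condition

$$2b(s+1)<\bar\alpha,\qquad\text{equivalently}\qquad\frac{\alpha_2}{\alpha_1}>\frac{2s+1}{2s+3}. \tag{10}$$

If (10) fails, or if $M=1$, Corollary 1 gives the exponent of the first channel alone (see Section 6.5):

$$\varrho=\min\Big\{\frac{\alpha_1s}{2s+3+\alpha_1},\ \frac{\alpha_1(s-\gamma)}{2s+2+\alpha_1-2/q}\Big\}. \tag{11}$$

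If (10) holds, there are three zones, separated by

$$\gamma_1=\frac{2s/q}{2s+2+\bar\alpha}\quad<\quad\gamma_2=\frac{s(1+2/q)}{2s+3+\alpha_1}.$$

Let $L_n=1$ if $M\ge3$ and $\alpha_3=\alpha_2$, and let $L_n=\log n$ otherwise. Put

$$r_n=\begin{cases}\big(L_n/n^{\bar\alpha}\big)^{s/(2s+2+\bar\alpha)},&\gamma<\gamma_1\quad\text{(dense)},\\[3pt] n^{-\gamma b}\big(\log n/n^{\bar\alpha-2b/q}\big)^{(s-\gamma(1+b))/\Delta},&\gamma_1<\gamma<\gamma_2\quad\text{(intermediate)},\\[3pt] \big(\log n/n^{\alpha_1}\big)^{(s-\gamma)/(2s+2+\alpha_1-2/q)},&\gamma>\gamma_2\quad\text{(sparse)}.\end{cases} \tag{12}$$

**Theorem 3.** *Consider $M\ge2$ box-cars satisfying (10). In (i) and (ii), let $(c_1,c_2)$ be generic and let the other widths be arbitrary.*

*(i) In the intermediate and sparse zones, $R_n\asymp r_n$. This rate is attained by the adaptive estimator (8) built from channels $1$ and $2$.*

*(ii) In the dense zone, $R_n\gtrsim r_n$ if $q<\infty$.*

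*(iii) In the dense zone, for each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For each $n$, the widths $c\in(0,1]^M$ for which $R_n>C_\varepsilon r_n$ lie in a set of Lebesgue measure at most $\varepsilon$.*

The improvement over (3) also holds under the arithmetic assumption of [15].

**Corollary 2.** *Consider $M\ge2$ box-cars whose widths form a badly approximable tuple, that is, $\max_i\|mc_i\|\gtrsim m^{-1/M}$ for $m\geq1$. Then $R_n(\hat f)\lesssim(\log n)^{M+3/2}n^{-\varrho_*}$, where*

$$\varrho_*=\min\Big\{\frac{\alpha_*s}{2s+2+\alpha_*},\ \frac{\alpha_*(s-\gamma)}{2s-2/q+2+\alpha_*}\Big\}>\varrho_0.$$

**Remark 1.** If $\alpha_1=\alpha_2$, the last two lines of (12) coincide. The third zone is therefore an effect of unequal memory. Informally, its least favourable signals are trains of about $(n/N)^b$ spikes of width $1/N$, spaced $c_1$ apart. The first channel sees only the slow change in height along the train. The second sees each spike, but with more noise.

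**Remark 2.** All $M'+1$ zones allowed by Corollary 1 can occur. On the left side of (20) below, the uniform mixture of the first $i$ channels beats that of the first $i-1$ exactly when

$$\frac{x-u}{1-x}>b_i:=\frac1{2k}\sum_{\ell\le i}(\alpha_\ell-\alpha_i).$$

Along $x=X(u)$, this ratio passes continuously from $X(0)/(1-X(0))$ to $0$. If the $\alpha_\ell$ are distinct and close together, then $0=b_1<\dots<b_{M'}$ lie below the starting value, so each $X_i$ dominates on some interval. If also $s\le1/q$, then $u=0$ and each of the $M'$ corners of $X$ minimise $F$ for some range of $p$.

**Remark 3.** Take $p\le q$, one box-car and one regular-smooth channel with $1<\nu<2$, both with the same $\alpha$. Their separate degrees of ill-posedness are $3/2$ and $\nu$. The maximum in (4) is at $\lambda=(1/2,1/2)$ and gives the degree $(1+\nu)/2$, which is smaller than both.

**Remark 4.** Theorem 2 can also improve the regular-smooth bound of [15], whose selected channel has the largest $\alpha_\ell$ when $n$ is large. For $(\alpha_\ell,\nu_\ell)=(1,2)$ and $(1/2,1/4)$, with $s=1$ and $p\le q$, that bound has exponent $1/7$, whereas $\varrho=1/6$.

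## 5. Conclusion

When the kernels have near-zeros, a weak channel can supply frequencies that a strong one misses. Formula (9) measures this gain exactly at the level of exponents. For B-splines of order $k$, only the $2k$ channels with the weakest memory enter it.

The exact logarithmic factors remain undetermined outside Theorem 3, in particular at $\gamma=\gamma_1$ and $\gamma=\gamma_2$. The estimator behind Theorem 3(iii) depends on $s$, and the exceptional set there depends on $n$. We have not treated super-smooth kernels.

## 6. Proofs

### 6.1. Stochastic analysis of the estimated coefficients

The next lemma replaces any appeal to independence of the Fourier coefficients of the noise.

**Lemma 1.** *Let $H=1-\alpha/2$, $N\ge1$, and let $h$ be a real trigonometric polynomial with spectrum in $N/4\le|m|\le4N$. Then $\operatorname{Var}\int_Th\,dB_H\lesssim N^{\alpha-1}\|h\|_2^2$. The squared Cameron–Martin norm of $t\mapsto\int_0^th$ is $\lesssim N^{1-\alpha}\|h\|_2^2$.*

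*Proof.* Let $\mathcal F$ be the Fourier transform on $\mathbb R$. For bounded $w$ supported in $T$, the spectral representation [18] gives

$$\operatorname{Var}\int w\,dB_H=C_H\int|\mathcal Fw(\xi)|^2|\xi|^{\alpha-1}d\xi.$$

Take $w=h\mathbf 1_T$. Plancherel's identity handles the range $|\xi|\ge N/8$. For $|\xi|<N/8$ we have $|\mathcal Fw(\xi)|\le\sum_m|h_m|/|m-\xi|\lesssim N^{-1/2}\|h\|_2$. Integration gives the first claim.

Next extend $h$ periodically and put $\tilde h=\varphi h$, which equals $h$ on $T$. For every step function $w$ on $T$, the Cauchy–Schwarz inequality gives

$$\Big|\int_Twh\Big|^2\lesssim\operatorname{Var}\Big(\int w\,dB_H\Big)\int|\mathcal F\tilde h(\xi)|^2|\xi|^{1-\alpha}d\xi.$$

The last integral therefore bounds the squared Cameron–Martin norm, up to a constant. It is $\lesssim N^{1-\alpha}\|h\|_2^2$, because $|\xi|^{1-\alpha}\le N^{1-\alpha}(1+\xi^2/N^2)$ and $\|h'\|_2\lesssim N\|h\|_2$. ∎

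Put $f^\kappa=\sum_m\chi_\kappa(m)f_me_m$. When $\tau_\kappa<\infty$, the error $\xi_\kappa(t)=\hat f^\kappa(t)-f^\kappa(t)$ is real, centred and Gaussian. Lemma 1, applied in each channel, gives

$$\operatorname{Var}\xi_\kappa(t)\le C_0^2\sum_m\frac{\chi_\kappa(m)^2}{I(m)^2}\sum_\ell\sigma_\ell^{-2}n^{\alpha_\ell}|m|^{1-\alpha_\ell}|g_{m,\ell}|^2=C_0^2\tau_\kappa^2. \tag{13}$$

Applied to each $h*g_\ell$, with $h$ as in the lemma, it also gives

$$\mathrm{KL}(\mathbb P_{f+h},\mathbb P_f)\lesssim\sum_mI(m)|h_m|^2. \tag{14}$$

We shall use two elementary bounds:

$$|\mathrm{soft}(x+\xi,t)-x|\le\min(|x|,2t)+(|\xi|-t)_+,\qquad\mathbb E(|\xi|-t)_+^p\lesssim\sigma^pe^{-t^2/(2\sigma^2)}. \tag{15}$$

The first is clear when $|\xi|\le t$, and follows in general because soft thresholding is 1-Lipschitz. The second holds for centred Gaussian $\xi$ of variance at most $\sigma^2$.

### 6.2. Bohr sets and test functions

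The following two lemmas are proved in Appendix A.

**Lemma 2.** *Let $N\ge1$ and $\delta\in(0,1]^S$.*

*(i) $D\gtrsim P$, and $|B(KN,K\delta)|\lesssim|B(N/K,\delta/K)|$ for each fixed $K\ge1$.*

*(ii) The numbers $\prod_i\varphi(\|mc_i\|/\delta_i)$ are the Fourier coefficients of a measure of total variation $O(1)$. If $h$ has spectrum in $B(2N,2\delta)$, then $\|h\|_\infty\lesssim D^{1/q}\|h\|_q$.*

*(iii) Let the widths be generic and fix $\varepsilon\in(0,1)$. Then $D\lesssim P+N^\varepsilon$. If $B(2N,2\delta)\ne\{0\}$, then $P\gtrsim N^{-\varepsilon}$. If $P\ge N^\varepsilon$ and $N$ is large, then $|B(2N,\delta)\cap[N,2N]|\asymp P$; in particular the pair is admissible.*

**Lemma 3.** *Let $(N,\delta)$ be admissible. There are $K\asymp D$ real trigonometric polynomials $\psi_1,\dots,\psi_K$ with spectrum in $\Omega=\{m\in B(3N,3\delta):|m|\ge N/2\}$ such that*

$$\Big\|\sum_k\vartheta_k\psi_k\Big\|_\beta\asymp D^{-1/\beta}\|\vartheta\|_{\ell^\beta}\qquad\text{for all }\vartheta\in\mathbb R^K,\ 1\le\beta\le\infty.$$

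The constants in Lemma 2(i), (ii) and Lemma 3 do not depend on the widths.

**Lemma 4.** *For every admissible pair,*

$$R_n\gtrsim\Psi(v,N^{-s},D)\qquad\text{and}\qquad R_n\gtrsim D^{-1/p}\min\big(v\sqrt{\log D},\ N^{-s}D^{1/q}\big).$$

*Proof.* Put $f_\vartheta=\sum_k\vartheta_k\psi_k$. By (2), $I(m)\lesssim NQ$ on $\Omega$. Lemma 3 and (14) give

$$\mathrm{KL}(\mathbb P_{f_\vartheta},\mathbb P_{f_{\vartheta'}})\lesssim\frac{\|\vartheta-\vartheta'\|_{\ell^2}^2}{v^2},\qquad\|f_\vartheta-f_{\vartheta'}\|_p\asymp D^{-1/p}\|\vartheta-\vartheta'\|_{\ell^p}.$$

The spectrum meets boundedly many levels, so the Besov norm of $f_\vartheta$ is $\lesssim N^sD^{-1/q}\|\vartheta\|_{\ell^q}$. On a finite family of such functions, we may replace any estimator by its nearest member in $L^p$, losing at most a factor $2$.

Fix $\omega\in[1,D]$ and put $K'=\lceil K/\omega\rceil\asymp D/\omega$. Let the first $K'$ coordinates of $\vartheta$ range over $\{0,z\}$ and set the others to zero, where $z=\varepsilon_0\min(v,N^{-s}\omega^{1/q})$. For a small constant $\varepsilon_0$, these functions lie in $\mathcal B$, and neighbouring vertices have divergence at most $1/2$. Assouad's lemma [21, Ch. 2] gives $R_n\gtrsim z(K'/D)^{1/p}\asymp z\omega^{-1/p}$. This is the first bound.

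For the second, use the $K$ functions $z\psi_k$, with $z=\varepsilon_0\min(v\sqrt{\log D},N^{-s}D^{1/q})$. They lie in $\mathcal B$, and their pairwise divergences are $O(\varepsilon_0^2\log D)$. For large $D$, Fano's lemma gives $R_n\gtrsim zD^{-1/p}$. For bounded $D$, the second bound follows from the first. ∎

### 6.3. Proof of Theorem 1

The lower bound is Lemma 4. For the upper bound, associate with a block $\kappa$ the pair $N=2^j$, $\delta_i=2^{-l_i}$, and write $D_\kappa,v_\kappa$ for its quantities (6). The support of $\chi_\kappa$ lies in $B(2N,2\delta)$. By Lemma 2(ii),

$$\|f^\kappa\|_q\lesssim\|f^j\|_q\lesssim N^{-s},\qquad\|f^\kappa\|_\infty\lesssim N^{-s}D_\kappa^{1/q}.$$

Since $\|h\|_p\le\|h\|_\infty^{1-\theta}\|h\|_q^\theta$, it follows from (5) that

$$\|\min(|f^\kappa|,t)\|_p\lesssim\Psi(t,N^{-s},D_\kappa)\lesssim N^{-(s-\gamma)},\qquad0<t\le\infty. \tag{16}$$

We claim that $\min(\tau_\kappa,N)\lesssim v_\kappa$. If $Q\le N^{-3}$, then $v_\kappa\ge N$. Otherwise, by the choice of $\bar l_j$, a channel attaining the maximum in $Q$ has $k_{\ell i}=0$ whenever $l_i=\bar l_j$. For all other $i$ we have $\|mc_i\|\ge\delta_i/2$ on the support of $\chi_\kappa$. Hence $I(m)\gtrsim NQ$ there, and $\tau_\kappa\lesssim v_\kappa$ by Lemma 2(i). This proves the claim.

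By (13), (15) and (16), a block in $\Lambda_n$ contributes to the risk at most a constant times

$$\Psi\big(v_\kappa\sqrt{\log(nN)},N^{-s},D_\kappa\big)+N(nN)^{-3}.$$

A block with $\tau_\kappa>N$ contributes $\|f^\kappa\|_p$. In that case $v_\kappa\gtrsim N\gtrsim N^{-s}D_\kappa^{1/q}$, so the same bound holds by (16).

The terms $N(nN)^{-3}$ sum to $O(1/n)$. By the last inequality in (16), so do the remaining contributions of all levels $j>C\log n$, if $C$ is large. The error of $\hat f_0$ is of order $n^{-\alpha^*/2}$. The triangle inequality now gives

$$R_n(\hat f)\lesssim n^{-\alpha^*/2}+\sum_{\kappa:\ j\le C\log n}\Psi\big(v_\kappa\sqrt{\log n},2^{-js},D_\kappa\big). \tag{17}$$

If $m>0$ lies in the support of $\chi_\kappa$, then $(m,2\delta)$ is admissible and $m\asymp N$. By Lemma 2(i), each of the $O((\log n)^{S+1})$ summands is thus $\lesssim\sqrt{\log n}\,\mathcal V_n$. Finally, the admissible pair $N=1$, $\delta=(1,\dots,1)$ shows that $\mathcal V_n\gtrsim n^{-\alpha^*/2}$. ∎

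### 6.4. Proof of Theorem 2

Put $\mu(\lambda)=2\nu(\lambda)+\alpha(\lambda)$ and

$$Z_\lambda(x,u)=\tfrac12\big[\alpha(\lambda)-\mu(\lambda)x-\eta(\lambda)(x-u)\big].$$

This function decreases in $x$, and $X_\lambda(u)$ is the solution of $Z_\lambda(x,u)=sx-u/q$.

*Upper bound.* By Theorem 1 it suffices to bound $\mathcal V_n$. Pairs with $N>n^C$ contribute $O(n^{-C(s-\gamma)})$, which is negligible for large $C$. Consider any pair with $N\le n^C$ and $B(2N,2\delta)\ne\{0\}$.

A maximum is at least a weighted geometric mean, and $2\sum_\ell\lambda_\ell k_{\ell i}\le1+\eta(\lambda)$. So for every $\lambda$,

$$Q\ge n^{\alpha(\lambda)}N^{-\mu(\lambda)}(P/N)^{1+\eta(\lambda)},\qquad v^2\le\frac DP\,n^{-\alpha(\lambda)}N^{\mu(\lambda)}(N/P)^{\eta(\lambda)}.$$

Since $D\le3N$, we may restrict (5) to $\omega\le\min(D,N)$ at the cost of a constant. Write $N=n^x$ and $\omega=n^u$, so that $0\le u\le x$. Lemma 2(iii) gives $\omega\le D\lesssim N^{2\varepsilon}P$. Hence $v\lesssim n^{-Z_\lambda(x,u)+O(\varepsilon)}$, uniformly in $\lambda$.

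If $x\ge X(u)$, then $N^{-s}\omega^{1/q}\le n^{-sX(u)+u/q}$. If $x<X(u)$, then $X(u)>u$, so $X(u)=X_\lambda(u)$ for some $\lambda$. For that $\lambda$ we have $Z_\lambda(x,u)\ge sX(u)-u/q$. In both cases,

$$\omega^{-1/p}\min(v,N^{-s}\omega^{1/q})\lesssim n^{-F(u)+O(\varepsilon)}. \tag{18}$$

Thus $\mathcal V_n\le n^{-\varrho+o(1)}$.

*Lower bounds.* Let $u$ minimise $F$, taking $u=0$ if $\gamma=0$, and put $x=X(u)>0$. For $w\in[0,\infty)^S$ with $\sum_iw_i\le x-u$, let

$$\Phi(w,\lambda)=\sum_iw_i+\sum_\ell\lambda_\ell\Big(\alpha_\ell-\mu_\ell x-2\sum_ik_{\ell i}w_i\Big).$$

For each $\lambda$ we have $\min_w\Phi(w,\lambda)=2Z_\lambda(x,u)\le2(sx-u/q)$. The function $\Phi$ is affine in each variable, and both domains are compact and convex. By von Neumann's minimax theorem, some $w$ satisfies

$$\max_\lambda\Phi(w,\lambda)\le2(sx-u/q). \tag{19}$$

Take $N=n^x$ and $\delta_i=n^{-w_i}$. Lemma 2(i) and (19) give

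$$D\gtrsim P\ge n^u,\qquad v^2\gtrsim\frac P{NQ}=n^{-\max_\lambda\Phi(w,\lambda)}\ge n^{-2(sx-u/q)}.$$

Choosing $\omega\asymp n^u$ in (5), we obtain $\Psi(v,N^{-s},D)\gtrsim n^{-\varrho}$. To apply Lemma 4, it remains to check admissibility.

Since $\sum_iw_i/x\le1$, the weighted form of Dirichlet's theorem, a consequence of Minkowski's convex body theorem, gives infinitely many $m\ge1$ with $\|mc_i\|\le m^{-w_i/x}$ for all $i$. For large such $m$ and $n=\lfloor m^{1/x}\rfloor$, we have $N\le m\le2N$ and $\|mc_i\|\le\delta_i$. This proves (ii).

For generic widths, keep $\delta$ and replace $N$ by $n^{x+\varepsilon}$. Then $P\ge n^{u+\varepsilon}$, so the pair is admissible for all large $n$ by Lemma 2(iii). The lower bounds on $D$ and $v$ remain valid, and $N^{-s}$ loses a factor $n^{-s\varepsilon}$. Hence $R_n\gtrsim n^{-\varrho-s\varepsilon}$, which completes (i). ∎

### 6.5. Proofs of Corollaries 1 and 2

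*Corollary 1.* Here $X_i=X_{\lambda^{(i)}}$, where $\lambda^{(i)}$ is uniform on the first $i$ channels. The inequality $X_\lambda(u)\le x$ is equivalent to

$$\alpha(\lambda)(1-x)-\eta(\lambda)(x-u)\le2(s+\nu)x-2u/q. \tag{20}$$

Let $u_1=\alpha_1/(2s+2\nu-2/q+\alpha_1)<1$. For $u\ge u_1$, (20) holds with $x=u$ and every $\lambda$, so $X(u)=u$.

For $u<u_1$, put $x=\max\{u,X_1(u),\dots,X_{M'}(u)\}$. Then $x\le X(u_1)<1$, and we must check (20) for all $\lambda$. Let $a=\max(\lambda_1,\dots,\lambda_M,1/(2k))$, and replace $\lambda$ by the probability vector $(a,\dots,a,a',0,\dots,0)$ with $0\le a'\le a$. This preserves $\eta$ and does not decrease $\alpha$. The new vector is non-increasing and has at most $M'$ non-zero entries, so it lies in the convex hull of $\lambda^{(1)},\dots,\lambda^{(M')}$. On that hull $\eta(\lambda)=2k\lambda_1-1$ is affine, and (20) holds at the vertices. It therefore holds on the whole hull. ∎

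For box-cars, $X_1(u_1)=u_1\ge X_2(u_1)$, while $X_2(0)>X_1(0)$ is equivalent to (10). If (10) fails, then $X=X_1$ on $[0,u_1]$, which gives (11). If (10) holds, the two lines cross at

$$u_2=\frac{\bar\alpha-2b(s+1)}\Delta\in(0,u_1].$$

The slopes of $F$ on $[0,u_2]$, $[u_2,u_1]$ and $[u_1,\infty)$ are then $\gamma_1-\gamma$, $\gamma_2-\gamma$ and $s-\gamma$. So the minimiser of $F$ in the three zones of (12) is $0$, $u_2$ and $u_1$ respectively.

*Corollary 2.* Let $(N,\delta)$ be admissible and put $\bar\delta=\max_i\delta_i$. Then $\bar\delta\gtrsim N^{-1/M}$. The points $mc \bmod 1$ with $|m|\le N$ are separated by $\gtrsim N^{-1/M}$, so $D\lesssim N\bar\delta^M\le N\bar\delta^2$.

For $N\le n$ we have $Q\ge N^{-2}(n/N)^{\alpha_*}\bar\delta^2$, and hence $v^2\lesssim n^{-\alpha_*}N^{2+\alpha_*}$. This is the bound on $v$ for one regular-smooth channel with $\nu=1$ and $\alpha=\alpha_*$, whose exponent (9) is $\varrho_*$. The argument for (18), now without $\varepsilon$, gives $\Psi(v,N^{-s},D)\lesssim n^{-\varrho_*}$. Pairs with $N>n$ contribute $\lesssim n^{-(s-\gamma)}\le n^{-\varrho_*}$. Theorem 1 completes the proof. ∎

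### 6.6. Proof of Theorem 3

Write $a_\ell=N^{-2}(n/N)^{\alpha_\ell}$, so that $Q=\max_\ell a_\ell\delta_\ell^2$. For $N\le n$ we have $a_1\ge\dots\ge a_M$. All Bohr sets below restrict only $\|mc_1\|$ and $\|mc_2\|$, so Lemma 2(iii) applies to them.

*Lower bound in (i).* Let $b'=b$ in the intermediate zone and $b'=0$ in the sparse zone. Take $\delta_1=(N/n)^{b'}$ and $\delta_i=1$ for $i\ge2$. Define $N$ by

$$\frac{\log n}{a_1\delta_1}=N^{-2s}P^{2/q},\qquad\text{that is,}\qquad N^{2s+2+\alpha_1-b'-2(1+b')/q}=\frac{n^{\alpha_1-b'-2b'/q}}{\log n}. \tag{21}$$

Then $N\le n$ and $N^{-s}P^\gamma=r_n$. Moreover $P=n^{u+o(1)}$, with $u=u_2$ or $u=u_1$ respectively. The pair is therefore admissible, with $D\asymp P$ and $\log D\asymp\log n$. Also $Q=a_1\delta_1^2$, so $v^2\asymp1/(a_1\delta_1)$. The second bound of Lemma 4 gives $R_n\gtrsim r_n$.

*Upper bound in (i).* Apply (17) to the first two channels. The term $n^{-\alpha_1/2}$ is negligible. Blocks with $P<N^\varepsilon$ have $D\lesssim N^\varepsilon$, so by (18) they contribute $n^{-F(0)+O(\varepsilon)}$ in total. This is negligible for small $\varepsilon$, since $\gamma>\gamma_1$ implies $F(0)>\varrho$.

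The other blocks have $D\lesssim P$, and hence $v^2\lesssim\min\{\delta_2/(a_1\delta_1),\,\delta_1/(a_2\delta_2)\}$. Since $1-\theta=q\gamma$, their summands in (17) are $\lesssim\min(T_1,T_2,T_3)$, where

$$T_1=\Big(\frac{\delta_2\log n}{a_1\delta_1}\Big)^{q\gamma/2}N^{-s\theta},\qquad T_2=\Big(\frac{\delta_1\log n}{a_2\delta_2}\Big)^{q\gamma/2}N^{-s\theta},\qquad T_3=N^{-s}P^\gamma.$$

Each $\log_2T_i$ is an affine function of $z=(j,l_1,l_2)$. The gradients are fixed positive multiples of

$$G_1=\big(\gamma(2s+2+\alpha_1)-2s/q,\ \gamma,\ -\gamma\big),$$
$$G_2=\big(\gamma(2s+2+\alpha_2)-2s/q,\ -\gamma,\ \gamma\big),\qquad G_3=(\gamma-s,-\gamma,-\gamma).$$

These satisfy

$$G_1+G_2=\big(2(2s+2+\bar\alpha)(\gamma-\gamma_1),\,0,\,0\big),\qquad G_1+G_3=\big((2s+3+\alpha_1)(\gamma-\gamma_2),\,0,\,-2\gamma\big).$$

Let $z^*\in\mathbb R^3$ correspond to the pair in (21), and write $e=z-z^*$.

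In the intermediate zone, $T_1=T_2=T_3=r_n$ at $z^*$, and every block lies in the cone $e_3\ge0$. Suppose that $e$ is in this cone and $G_i\cdot e\ge0$ for $i=1,2,3$. The first identity gives $e_1\ge0$. The second then gives $e_1=e_3=0$, and $G_1,G_2$ force $e_2=0$.

In the sparse zone, $T_1=T_3=r_n$ at $z^*$, and every block lies in the cone $e_2,e_3\ge0$. Suppose that $e$ is in this cone and $G_i\cdot e\ge0$ for $i=1,3$. The second identity gives $e_1\ge0$, and then $G_3$ forces $e=0$.

In both cases, compactness of the unit sphere gives a constant $\varepsilon_0>0$ with $\min_iT_i\le r_n2^{-\varepsilon_0|z-z^*|}$ for every block. The sum over $z\in\mathbb Z^3$ is $O(r_n)$.

*Proof of (ii).* Put $\bar a=\sqrt{a_1a_2}$. Take $N=(n^{\bar\alpha}/L_n)^{1/(2s+2+\bar\alpha)}$ and $\delta_1=(N/n)^b$. Then

$$a_1\delta_1=a_2/\delta_1=\bar a,\qquad L_n/\bar a=N^{-2s}=r_n^2.$$

By (10), $N\delta_1$ exceeds a positive power of $n$. If $L_n=1$, apply the first bound of Lemma 4 with $\delta=(\delta_1,1,\dots,1)$ and $\omega=1$.

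Suppose that $L_n=\log n$. For small $\varepsilon$ and each dyadic $t\in[1,n^\varepsilon]$, the radii $(\delta_1/t,1/t,1,\dots,1)$ give $P\ge n^\varepsilon$ and $Q=a_2/t^2$. By Lemma 2(iii), there are $\gtrsim N\delta_1/t^2$ integers $m\in[N,2N]$ with $1/I(m)\gtrsim t^2/(Na_2)$. For each $m$, the sum of $t^2$ over the values of $t$ for which it is counted is at most twice the largest term. Therefore

$$\sum_{N\le m\le2N}\frac1{I(m)}\gtrsim\frac{\delta_1\log n}{a_2}=r_n^2.$$

For small $\varepsilon_1$, choose $w_m^2\le1/I(m)$ with $V:=\sum_mw_m^2=\varepsilon_1r_n^2$. Consider the prior

$$h(t)=\sum_{N\le m\le2N}w_m(\xi_m\cos2\pi mt+\xi_m'\sin2\pi mt),$$

where the $\xi_m,\xi'_m$ are independent standard normal variables. By (14), the information matrix for these variables is at most $C\,\mathrm{Id}$. Their posterior is therefore Gaussian, with covariance between $(1+C)^{-1}\mathrm{Id}$ and $\mathrm{Id}$.

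For two conditionally independent posterior draws $h,h'$, each $h(t)-h'(t)$ is centred Gaussian with variance $\asymp V$. Thus $\|h-h'\|_1$ has mean $\gtrsim\sqrt V$ and second moment $\lesssim V$. By the Paley–Zygmund inequality, $\mathbb P(\|h-h'\|_1\ge2\varepsilon_0\sqrt V)\ge2\varepsilon_0$, with $\varepsilon_0>0$ independent of $\varepsilon_1$. Every estimator therefore satisfies $\mathbb P(\|\tilde f-h\|_p\ge\varepsilon_0\sqrt V)\ge\varepsilon_0$.

Since $q<\infty$, the expected Besov norm of $h$ is $\lesssim N^s\sqrt V=\sqrt{\varepsilon_1}$. For small $\varepsilon_1$, Markov's inequality gives $\mathbb P(h\notin\mathcal B)\le\varepsilon_0/2$. Hence $R_n\gtrsim\sqrt V\asymp r_n$.

*Proof of (iii).* Let $c$ be uniform on $(0,1]^M$. For fixed $m\ge1$, the variables $\|mc_\ell\|$ are independent and uniform on $[0,1/2]$. At level $N=2^j$, put $W_m=\bar a/\max_\ell a_\ell\|mc_\ell\|^2$. Since $|g_{m,\ell}|\gtrsim\|mc_\ell\|/|m|$ uniformly in $c$,

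$$\tau_j^2:=\sum_m\frac{\varphi_j(m)^2}{I(m)}\lesssim\frac1{\bar aN}\sum_{N/2<m<2N}W_m.$$

The first two coordinates give $\mathbb P(W_m>t)\le4/t$. Hence, for a large $K=K(\varepsilon)$, with probability at least $1-\varepsilon/2$ we have $W_m\le KN^2$ for all these $m$ at all levels. Also $\mathbb E\min(W_m,KN^2)\lesssim j+1$.

If $\alpha_3=\alpha_2$, put $t_0=\bar a/a_2$. Using one or three coordinates gives

$$\mathbb P(W_m>t)\lesssim t^{-1}\min\{(t/t_0)^{1/2},(t_0/t)^{1/2}\},$$

so in this case $\mathbb EW_m\lesssim1$.

Choose $j_0$ with $2^{-j_0s}\asymp r_n$. Apply Markov's inequality at level $j$ with failure probability proportional to $\varepsilon(1+|j-j_0|)^{-2}$. Outside a set of widths of measure $\varepsilon$, we obtain

$$\tau_j^2\le C_\varepsilon\,r_n^2\,(1+|j-j_0|)^3\,2^{(2+\bar\alpha)(j-j_0)}\qquad\text{for all }j. \tag{22}$$

For such widths, modify (8) by using whole levels $\varphi_j$, $j\le(\log n)^2$, in place of blocks, with thresholds $\zeta\tau_j\sqrt{(j-j_0)_+}$. The bound (13) holds for these multipliers too. By (15), a level $j\le j_0$ contributes $O(\tau_j)$, and a level $j>j_0$ contributes at most a constant times

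$$\big(\tau_j\sqrt{j-j_0}\big)^{1-\theta}2^{-js\theta}+\tau_je^{-3(j-j_0)}.$$

The condition $\gamma<\gamma_1$ gives $(1-\theta)(2+\bar\alpha)/2<s\theta$. By (22), the contributions therefore sum to $O(r_n)$. The mean and the omitted levels are negligible, as in Section 6.3. ∎

## Appendix A. Bohr set proofs

**Proof of Lemma 2.** (i) Partition the torus $T^S$ into $\prod_i\lceil1/\delta_i\rceil$ boxes with sides at most $\delta_i$. One of them contains $mc$ for $\gtrsim P$ integers $m\in[0,N]$. Subtracting one such integer from all of them gives $D\gtrsim P$.

Similarly, the points $(m,mc)$ with $m\in B(KN,K\delta)$ are covered by $O(1)$ boxes with sides $N/K$ and $\delta_i/K$. By the same subtraction, each box contains at most $|B(N/K,\delta/K)|$ of them.

(ii) For any $d>0$, let $\phi(x)=\varphi(\|x\|/d)$. If $d\ge1/2$, then $\phi=1$. Otherwise $\|\phi\|_2^2\lesssim d$ and $\|\phi'\|_2^2\lesssim1/d$, so its Fourier coefficients satisfy

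$$\Big(\sum_k|\phi_k|\Big)^2\le\sum_k\frac1{1+d^2k^2}\ \sum_k(1+d^2k^2)|\phi_k|^2\lesssim1.$$

The numbers $\phi(mc_i)$ are the Fourier coefficients of the measure with masses $\phi_k$ at the points $-kc_i$. Convolving these measures over $i$ proves the first claim.

The kernel with coefficients $\varphi(m/(2N))\prod_i\varphi(\|mc_i\|/(2\delta_i))$ reproduces $h$. Its $L^1$ norm is $O(1)$ by the first claim, and its supremum is $O(D)$ by (i). Interpolation and Hölder's inequality give the second claim.

(iii) If $0\ne m\in B(2N,2\delta)$, then (7) gives $N^{-\varepsilon}\lesssim|m|\prod_i\|mc_i\|\lesssim P$.

Now let $P\ge N^\varepsilon$ with $N$ large, and put $d=S+1$. Consider the lattice of vectors

$$\Big(\frac mN,\ \frac{mc_1-z_1}{\delta_1},\ \dots,\ \frac{mc_S-z_S}{\delta_S}\Big),\qquad(m,z)\in\mathbb Z^d.$$

Its covolume is $1/P$. Let $\beta_1\le\dots\le\beta_d$ be its successive minima in the maximum norm. Minkowski's second theorem gives $\beta_1\cdots\beta_d\le1/P$. Thus $\beta_1<1$, and a shortest vector has $1\le|m|\le N$. By (7),

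$$N^{-\varepsilon/d}\lesssim|m|\prod_i\|mc_i\|\le\beta_1^dP.$$

It follows that

$$\beta_d\le\frac1{P\beta_1^{d-1}}\lesssim\big(N^{\varepsilon(d-1)/d}/P\big)^{1/d}\le N^{-\varepsilon/d^2}.$$

The Voronoi cells of the lattice therefore have diameter $o(1)$. So each fixed box contains $(1+o(1))P$ times its volume in lattice points, uniformly in $\delta$. Apply this to $[-1,1]^d$ and to $[1,2]\times[-1,1]^S$, in which each $m$ corresponds to at most $3^S$ points. We obtain $D\asymp P$ and $|B(2N,\delta)\cap[N,2N]|\asymp P$.

If $P<N^\varepsilon$, enlarge $\delta$ until $P=N^\varepsilon$; this gives $D\lesssim N^\varepsilon$. For bounded $N$, the bound on $D$ is trivial. ∎

**Proof of Lemma 3.** Choose $m_0\in B(2N,\delta)\cap[N,2N]$. Put $B'=B(N/4,\delta)$ and $D'=|B'|\asymp D$, and let

$$\psi(x)=\Big|\frac1{D'}\sum_{m\in B'}e_m(x)\Big|^2\cos2\pi m_0x.$$

This function is even and has spectrum in $\Omega$, and its Fourier coefficients lie in $[0,1/D']$. It satisfies $|\psi|\le\psi(0)=1$ and $\|\psi\|_1\le1/D'$. Hence the operator $Uh=D'\psi*h$ is a contraction on every $L^\beta$, and $U^2\le U$ on $L^2$.

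Since $|\Omega|\lesssim D$, every $h$ with spectrum in $\Omega$ satisfies

$$\|h\|_\infty^2\lesssim D\|h\|_2^2. \tag{23}$$

In particular $\|\psi\|_2^2\gtrsim1/D$. Let $E=\{|\psi|\ge\varepsilon_0\}$. Then $\|\psi\|_2^2-\varepsilon_0\|\psi\|_1\le|E|\le\|\psi\|_1/\varepsilon_0$. So $|E|\asymp1/D$ for a small fixed $\varepsilon_0$.

Take $K_0=\lceil\varepsilon D\rceil$ independent uniform points $x_k$ on the circle. Define

$$E_k=(x_k+E)\setminus\bigcup_{l\ne k}(x_l+E),\qquad h_k=\psi(\cdot-x_k)\mathbf 1_{E_k},\qquad\psi_k=Uh_k,$$

and let $G_{kl}=D\langle Uh_k,h_l\rangle$. The sets $E_k$ are disjoint and the matrix $G$ is symmetric.

If $|E_k|\ge|E|/2$, then $\psi_k(x_k)=D'\int_{E_k}\psi(y-x_k)^2dy\gtrsim1$. By (23), in that case $G_{kk}\ge D\|\psi_k\|_2^2\ge\varepsilon_1$, for a constant $\varepsilon_1>0$ independent of $\varepsilon$.

Independence of the points and $|h_k|\le\mathbf 1_{x_k+E}$ give

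$$\mathbb E\,|(x_k+E)\setminus E_k|\le\varepsilon D|E|^2\lesssim\varepsilon|E|,\qquad\mathbb E\sum_{l\ne k}|G_{kl}|\le\varepsilon D^2|E|^2\lesssim\varepsilon.$$

For small $\varepsilon$, Markov's inequality shows that each $k$ satisfies both $|E_k|\ge|E|/2$ and $\sum_{l\ne k}|G_{kl}|\le\varepsilon_1/2$ with probability at least $1/2$. Fix a realisation with $K\ge K_0/2$ such indices, and keep only these.

The off-diagonal part of $G$ now has norm at most $\varepsilon_1/2$ on every $\ell^\beta$, by Schur's test. Thus $\|G\vartheta\|_{\ell^\beta}\ge(\varepsilon_1/2)\|\vartheta\|_{\ell^\beta}$.

Let $h=\sum_k\vartheta_k\psi_k$. Since $U$ is a contraction and the $E_k$ are disjoint, $\|h\|_\beta\le|E|^{1/\beta}\|\vartheta\|_{\ell^\beta}$. Conversely, $(G\vartheta)_l=D\langle h,h_l\rangle$, so Hölder's inequality on each $E_l$ gives

$$\|\vartheta\|_{\ell^\beta}\lesssim\|G\vartheta\|_{\ell^\beta}\le D|E|^{1-1/\beta}\|h\|_\beta\lesssim D^{1/\beta}\|h\|_\beta.\qquad∎$$
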